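# Constrained Average Markov Decision Processes On Compact Spaces: A Saddle-point Theorem For The Worst Initial Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We treat Markov decision processes with $k$ long-run average constraints on compact spaces. The reward, the costs and the action sets are continuous, and the law of motion is weakly continuous. No recurrence or ergodicity is assumed. The known saddle-point theorem for such models lets the decision maker choose the initial distribution, and we hand that choice to an opponent. If the Slater condition holds at every state, the Lagrangian still has a saddle point, formed by a worst state and a multiplier on one side and a randomized Markov policy on the other. From every initial state, this one policy almost surely meets the constraints and earns at least the saddle value. We also obtain a necessary and sufficient condition for the known saddle value to be attained from every initial distribution. If, besides the statewise Slater condition, $k=1$ or the law of motion is dominated, then one randomized stationary policy is feasible from all states and comes within any given $\varepsilon$ of the worst-case value.

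**Keywords:** constrained Markov decision processes; average criteria; worst initial distribution; saddle point; Markov policy; approachability.

**AMS subject classifications.** 90C40; 93E20

## 1 Introduction And Notation

For constrained Markov decision processes (MDPs) with average criteria on compact spaces, Kurano, Nakagami and Huang [10] proved a saddle-point theorem without any ergodicity assumption. The linear programming theory behind it was extended to noncompact spaces by Hernández-Lerma, González-Hernández and López-Martínez [8], and to discontinuous models with countably many actions by Yu [18]. These results optimize a *pair* consisting of an initial distribution and a policy. Started from another distribution, the optimal policy may even be infeasible.

Results for an initial state outside the decision maker's control need more structure. For finite models, Hordijk and Kallenberg [9] handle a prescribed initial distribution, and Ross and Varadarajan [16] handle sample-path constraints in the communicating case. Yu, Baek and Lee [19] recently proved strong duality over stationary policies in the finite weakly communicating case. On general spaces, optimality from all states is obtained in [10, Section 3] from Doeblin's hypothesis and an irreducibility condition, and by Mendoza-Pérez and Hernández-Lerma [11] from ergodicity conditions.

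Our purpose is to remove the free choice of the initial distribution from the theorem of [10] without any condition on the chain structure. We add only continuity of the action sets to its standing assumptions, and we prove the following.

- If every state admits a feasible policy, a single Markov policy is feasible from all states and guarantees the infimum of their optimal values (Theorem 2.1).
- If every state admits a strictly feasible policy, there is a saddle point with the initial distribution on the minimizing side (Theorem 2.2, the main result).
- Under the Slater condition of [10], its saddle point is available at *every* initial distribution, with a Markov policy, if and only if certain dynamic programming inequalities are solvable (Theorem 2.3).

Section 3 gives stationary $\varepsilon$-optimal policies for the worst-case problem, under the hypothesis of Theorem 2.2, when there is one constraint or the law of motion is dominated. Examples show that continuity of the action sets cannot be dropped, that the exact solution need not be stationary, and that a saddle point need not exist at an arbitrary prescribed state.

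The method comes from Blackwell's approachability theory [3], used with an exponential potential as in [4]. That theory was carried to finite Markov games in [12,17]. Blackwell's strategy reacts to the costs accumulated in the past, so it is not Markov. The reduction to Markov policies in [5] does not help, because it depends on the initial distribution. Our new step, Lemma 2.3, runs the steering argument backwards in time on the *expected future* costs, which are functions of the current state.

We now fix the notation, which is mostly that of [10]. The state space $S$ and action space $A$ are Borel sets, $A(x)\ne\emptyset$ is the set of actions available at $x$, and $K=\{(x,a):a\in A(x)\}$. The law of motion is $Q$, the reward is $r$, and the costs are $c_1,\dots,c_k$, where $k\ge1$. We always assume:

(i) $S$ and $K$ are compact;

(ii) $r,c_1,\dots,c_k$ are continuous on $K$;

(iii) $(x,a)\mapsto Q(\cdot|x,a)$ is weakly continuous on $K$;

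(iv) if $x_n\to x$ and $a\in A(x)$, then $a_n\to a$ for some $a_n\in A(x_n)$.

Assumptions (i)–(iii) are the standing ones of [10]. Assumption (iv) is its Condition C2, and is automatic when $A(x)$ does not depend on $x$.

We write $C(X)$, $B(X)$ and $P(X)$ for the continuous functions, bounded Borel functions and probability measures on a compact metric space $X$. The supremum norm is $\|\cdot\|$, and $|\cdot|$ is the $\ell^1$ norm of a vector. We put $Qh(x,a)=\int h(y)Q(dy|x,a)$, coordinatewise for vector functions. A *selector* is a Borel map $f:S\to A$ with $f(x)\in A(x)$.

Let $\Pi$ be the set of all Borel, randomized, history-dependent policies. A policy is *Markov* if its action distribution depends only on the time and the current state. If it depends only on the current state, the policy is *randomized stationary*; these policies form $\Pi_{RS}$. The state-action process $(X_t,\Delta_t)$ has law $P^\nu_\pi$, and we identify $x\in S$ with the point mass at $x$. Define

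$$J(\nu,\pi)=\liminf_{n\to\infty}\frac1n\sum_{t<n}E^\nu_\pi r(X_t,\Delta_t),\qquad I_l(\nu,\pi)=\limsup_{n\to\infty}\frac1n\sum_{t<n}E^\nu_\pi c_l(X_t,\Delta_t).$$

Given $\alpha\in\mathbb R^k$, a pair $(\nu,\pi)$ is *feasible* if $I_l(\nu,\pi)\le\alpha_l$ for all $l$, and *strictly feasible* if all these inequalities are strict. Let $J(\nu)$ be the supremum of $J(\nu,\pi)$ over the policies feasible at $\nu$, with $\sup\emptyset=-\infty$. For $\lambda\in\mathbb R^k_+$, written $\lambda\ge0$, the Lagrangian is

$$L((\nu,\pi),\lambda)=J(\nu,\pi)+\sum_{l=1}^k\lambda_l\big(\alpha_l-I_l(\nu,\pi)\big).$$

Problem (A) of [10] maximizes $J$ over feasible pairs. Its value is $L^*=\sup_\nu J(\nu)$.

**Theorem 1.1** ([10, Theorems 2.1 and 2.3]). *Assume (i)–(iii) and that some pair is strictly feasible. Then there are $\lambda^*\ge0$, $\nu^*\in P(S)$ and $\Phi^*\in\Pi_{RS}$ with*

$$L((\nu,\pi),\lambda^*)\le L^*\le L((\nu^*,\Phi^*),\lambda)\quad\text{for all }\nu,\ \pi,\ \lambda\ge0.\tag{1.1}$$

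The problem studied here is

$$\text{Problem (B):}\quad\text{maximize }\inf_{\nu\in P(S)}J(\nu,\pi)\ \text{ over the policies }\pi\text{ feasible at every }\nu\in P(S).$$

For $g\in C(K)$ let $T_gh(x)=\max_{a\in A(x)}\{g(x,a)+Qh(x,a)\}$ and $V^g_n=T_g^n0$. We use the following standard consequences of Berge's theorem, measurable selection and backward induction.

**Lemma 1.1** (see [1,2]). *For $h\in C(S)$, the function $T_gh$ is continuous and the maximum defining it is attained by a selector. Moreover, $V_n^g(x)=\max_{\pi\in\Pi}E^x_\pi\sum_{t<n}g(X_t,\Delta_t)$.*

## 2 Saddle-point Theorem For The Worst Initial Distribution

We first find a worst state for each multiplier. We then build one Markov policy that answers all multipliers at all states.

The arguments in the first lemma are known from nonlinear Perron–Frobenius theory [7]. For uncontrolled systems, part (c) goes back to Peres [14].

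**Lemma 2.1.** *Let $g\in C(K)$.*

(a) *The limit $w(g)=\lim_n n^{-1}\min_xV^g_n(x)$ exists. It satisfies $|w(g)-w(g')|\le\|g-g'\|$ and $w(sg+b)=sw(g)+b$ for $s\ge0$, $b\in\mathbb R$.*

(b) *If $\max_{1\le n\le N}(V^g_n-n\rho)\ge0$ on $S$, then $h=\max_{0\le n<N}(V_n^g-n\rho)$ satisfies $T_gh\ge h+\rho$. Furthermore,*
$$w(g)=\sup\{\rho:\ T_gh\ge h+\rho\text{ for some }h\in C(S)\}.$$

(c) *There is a state $x$ with $V^g_n(x)\le nw(g)$ for all $n$.*

**Proof.** (a) The operator $T_g$ is monotone and commutes with the addition of constants. Hence $V^g_{n+m}\ge V^g_n+\min V^g_m$, and the limit exists by superadditivity. The two properties are inherited from $n^{-1}\min V_n^g$.

(b) Monotonicity gives
$$T_gh-\rho\ge\max_{1\le n\le N}(V^g_n-n\rho)\ge h,$$
where the last step uses the hypothesis and $V_0^g=0$. Every $\rho<w(g)$ satisfies that hypothesis for large $N$. Conversely, $T_gh\ge h+\rho$ implies $V^g_n\ge n\rho-2\|h\|$, so $\rho\le w(g)$.

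(c) Otherwise the open sets $\{V_n^g>nw(g)\}$ cover $S$. By compactness, there are $N$ and $\delta>0$ with $\max_{1\le n\le N}(V^g_n-nw(g))\ge\delta$ on $S$. Then (b) applies with $\rho=w(g)+\delta/N$, a contradiction. □

Put
$$r_\lambda=r+\sum_{l=1}^k\lambda_l(\alpha_l-c_l),\qquad L_*=\inf_{\lambda\ge0}w(r_\lambda)\in[-\infty,\|r\|].$$
Let $x_\lambda$ be a state given by Lemma 2.1(c) for $g=r_\lambda$. A sum of lower limits is at most the lower limit of the sum, so

$$L((x_\lambda,\pi),\lambda)\le\liminf_n n^{-1}V_n^{r_\lambda}(x_\lambda)\le w(r_\lambda)\quad\text{for all }\pi\in\Pi.\tag{2.1}$$

For Lemmas 2.2–2.4, suppose that $L_*>-\infty$, and fix a real $\rho\le L_*$ and $\varepsilon\in(0,1]$. Let $\mathbf g=(g_0,\dots,g_k)$, where
$$g_0=\rho-r,\qquad g_l=c_l-\alpha_l\quad(1\le l\le k).$$
Take $M\ge1$ with $\|g_l\|\le M$ for all $l$, and let $\Theta$ be the probability simplex in $\mathbb R^{k+1}$.

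**Lemma 2.2.** *There are constants $C\ge M$ and $\kappa\in(0,1]$, functions $h_\theta\in C(S)$ $(\theta\in\Theta)$, selectors $f_1,\dots,f_m$, and continuous functions $p_j:\Theta\to[0,1]$ with $\sum_jp_j=1$ and $p_1\ge\kappa$, such that for all $\theta,\vartheta\in\Theta$ and $x\in S$,*

$$\|h_\theta\|\le C,\qquad\|h_\theta-h_\vartheta\|\le C|\theta-\vartheta|,\tag{2.2}$$

$$\sum_jp_j(\vartheta)\,(\theta\cdot\mathbf g+Qh_\theta)(x,f_j(x))\le h_\theta(x)+3\varepsilon+3C|\theta-\vartheta|.\tag{2.3}$$

**Proof.** If $\theta_0>0$, then $-\theta\cdot\mathbf g=\theta_0(r_\lambda-\rho)$ with $\lambda_l=\theta_l/\theta_0$, so $w(-\theta\cdot\mathbf g)\ge0$. By continuity this holds on all of $\Theta$.

The functions $\theta\mapsto n^{-1}\min V_n^{-\theta\cdot\mathbf g}$ are $M$-Lipschitz, so they converge uniformly on $\Theta$. Choose $N$ with $V_N^{-\theta\cdot\mathbf g}\ge-N\varepsilon$ for all $\theta$, and set
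$$h_\theta=-\max_{0\le n<N}\big(V_n^{-\theta\cdot\mathbf g}+n\varepsilon\big),\qquad C=2NM.$$
Then (2.2) holds.

Put $e_\theta(x,a)=\theta\cdot\mathbf g(x,a)+Qh_\theta(x,a)-h_\theta(x)$. By Lemma 2.1(b) and (2.2),
$$\min_{a\in A(x)}e_\theta(x,a)\le\varepsilon,\qquad\|e_\theta\|\le3C,\qquad\|e_\theta-e_\vartheta\|\le3C|\theta-\vartheta|.$$

Let $\kappa=\varepsilon/(3C)$. Cover $\Theta$ by open balls of radius $\kappa$ with centres $\theta^1,\dots,\theta^m\in\Theta$, and take a continuous partition of unity $(q_j)$ subordinate to them. Choose selectors with $e_{\theta^j}(x,f_j(x))\le\varepsilon$. Then $e_\vartheta(x,f_j(x))\le2\varepsilon$ whenever $q_j(\vartheta)>0$. For $p_j=(1-\kappa)q_j+\kappa\mathbf 1_{\{j=1\}}$ we obtain
$$\sum_jp_j(\vartheta)e_\vartheta(x,f_j(x))\le2\varepsilon+3C\kappa=3\varepsilon.$$
Replacing $e_\vartheta$ by $e_\theta$ gives (2.3). □

For $\vartheta\in\Theta$ and bounded Borel $D:S\to\mathbb R^{k+1}$, define
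$$\Phi_\vartheta(\cdot|x)=\sum_jp_j(\vartheta)\delta_{f_j(x)},\qquad H_\vartheta D(x)=\int(\mathbf g+QD)(x,a)\,\Phi_\vartheta(da|x).$$
Let $R=8C^2/(\kappa^2\varepsilon)$. For $z\in\mathbb R^{k+1}$ put
$$F(z)=R\log\sum_{l=0}^ke^{z_l/R},\qquad\sigma_l(z)=e^{(z_l-F(z))/R}.$$
Thus $\sigma(z)\in\Theta$ and $z_l\le F(z)$. Finally, set
$$\Psi(x,z)=F(z)-h_{\sigma(z)}(x),\qquad b(D)=\sup_{y\in S}\Psi(y,D(y)).$$
The number $b(D)$ is finite, and each coordinate of $D$ satisfies

$$D_l\le b(D)+C.\tag{2.4}$$

The next inequality is the key step. Different successor states may call for different weights $\sigma(D(y))$, and the convexity of $F$ pays for their disagreement.

**Lemma 2.3.** *Let $D:S\to\mathbb R^{k+1}$ be bounded and Borel, and let $x\in S$ and $z\in\mathbb R^{k+1}$. Suppose that either*
$$\vartheta=\sigma(z)\qquad\text{or}\qquad\vartheta=Q(\sigma\circ D)(x,f_1(x)).$$
*Then*

$$\Psi(x,z)+\sigma(z)\cdot\big(H_\vartheta D(x)-z\big)\le b(D)+4\varepsilon.\tag{2.5}$$

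**Proof.** Write $\theta=\sigma(z)$ and $s(y)=|\sigma(D(y))-\theta|$. For every $z'$, the definition of $\sigma$ and Pinsker's inequality give
$$F(z')-F(z)-\theta\cdot(z'-z)=R\sum_l\theta_l\log\frac{\theta_l}{\sigma_l(z')}\ge\frac R2|\sigma(z')-\theta|^2.$$
Take $z'=D(y)$ and use (2.2). For all $y\in S$,

$$b(D)\ge F(z)+\theta\cdot(D(y)-z)-h_\theta(y)+\frac R2s(y)^2-Cs(y).\tag{2.6}$$

Draw $a$ from $\Phi_\vartheta(\cdot|x)$ and then $Y$ from $Q(\cdot|x,a)$. For either choice of $\vartheta$,
$$|\theta-\vartheta|\le Qs(x,f_1(x))\le\kappa^{-1}Es(Y).$$
The first inequality is trivial for the first choice and is Jensen's inequality for the second. The second inequality uses $p_1\ge\kappa$.

Now take expectations in (2.6) at $y=Y$. Since $ED(Y)=H_\vartheta D(x)-E\mathbf g(x,a)$, inequality (2.3) yields
$$b(D)\ge\Psi(x,z)+\theta\cdot(H_\vartheta D(x)-z)-3\varepsilon-E\Big[\Big(C+\frac{3C}\kappa\Big)s(Y)-\frac R2s(Y)^2\Big].$$
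The expression in square brackets is at most $\max_{s\ge0}(4Cs/\kappa-Rs^2/2)=\varepsilon$. □

**Lemma 2.4.** *There are $N\ge1$ and a Markov policy $\pi$ such that*
$$E^x_\pi\sum_{t<N}g_l(X_t,\Delta_t)\le5\varepsilon N\quad\text{for all }x\in S,\ 0\le l\le k.$$

**Proof.** Starting from $D^0=0$, define bounded Borel functions by
$$\vartheta_n(x)=Q(\sigma\circ D^n)(x,f_1(x)),\qquad D^{n+1}(x)=H_{\vartheta_n(x)}D^n(x).$$
Lemma 2.3 with $D=D^n$ and $z=D^{n+1}(x)$ gives $b(D^{n+1})\le b(D^n)+4\varepsilon$. Also $b(D^0)\le R\log(k+1)+C$. By (2.4),
$$D^N_l\le4\varepsilon N+R\log(k+1)+2C\le5\varepsilon N$$
for large $N$.

At time $t<N$ and state $x$, let $\pi$ use $\Phi_{\vartheta_{N-1-t}(x)}(\cdot|x)$. Backward induction shows that $E^x_\pi\sum_{t<N}\mathbf g(X_t,\Delta_t)=D^N(x)$. □

We can now prove a minimax theorem. It needs no Slater condition.

**Theorem 2.1.** *Under (i)–(iv),*

$$\sup_{\pi}\inf_{\nu,\ \lambda\ge0}L((\nu,\pi),\lambda)=\inf_{\nu,\ \lambda\ge0}\sup_\pi L((\nu,\pi),\lambda)=\inf_\nu J(\nu)=L_*.\tag{2.7}$$

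*This value is finite if and only if each state admits a feasible policy. In that case there is a Markov policy $\pi_*$ such that, for every $\nu$, $P^\nu_{\pi_*}$-almost surely,*

$$\liminf_n\frac1n\sum_{t<n}r(X_t,\Delta_t)\ge L_*,\qquad\limsup_n\frac1n\sum_{t<n}c_l(X_t,\Delta_t)\le\alpha_l\quad(1\le l\le k).\tag{2.8}$$

*This policy solves Problem (B), whose value is $L_*$.*

**Proof.** If $\pi$ is feasible at $x_\lambda$, then $J(x_\lambda,\pi)\le L((x_\lambda,\pi),\lambda)$. So (2.1) gives $J(x_\lambda)\le w(r_\lambda)$. Together with (2.1) and $\sup\inf\le\inf\sup$, this shows that the first three terms of (2.7) are at most $L_*$. It also shows that $L_*\ge-\|r\|$ if each state admits a feasible policy.

It remains to construct $\pi_*$ when $L_*>-\infty$. Take $\rho=L_*$. For $j\ge1$, let $N_j$ and $\pi^j$ be given by Lemma 2.4 with $5\varepsilon=1/j$. Let $j(i)$ be the largest $j\le i$ with $N_j\le N_1i^{1/3}$, so that $j(i)\to\infty$.

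Divide time into consecutive blocks of lengths $\ell_i=N_{j(i)}$, and put $t_n=\ell_1+\dots+\ell_n\ge n$. In block $i$, let $\pi_*$ follow $\pi^{j(i)}$ from its first step. The schedule is deterministic, so $\pi_*$ is Markov.

Fix $\nu$ and $l\in\{0,\dots,k\}$. Let $Y_i$ be the sum of $g_l$ over block $i$, and let $\bar Y_i$ be its conditional expectation given the history up to the first state of that block. Then $\bar Y_i\le\ell_i/j(i)$, and hence
$$\limsup_n t_n^{-1}\sum_{i\le n}\bar Y_i\le0.$$
The martingale differences $Y_i-\bar Y_i$ are bounded by $2MN_1i^{1/3}$, so $\sum_ii^{-2}E(Y_i-\bar Y_i)^2<\infty$. The martingale strong law gives $\sum_{i\le n}(Y_i-\bar Y_i)=o(n)$ almost surely. An incomplete block contributes at most $M\ell_{n+1}=o(t_n)$. This proves (2.8).

By Fatou's lemma, $\pi_*$ is feasible at every $\nu$ and $J(\nu,\pi_*)\ge L_*$. Consequently

$$L((\nu,\pi_*),\lambda)\ge L_*\quad\text{for all }\nu\text{ and }\lambda\ge0,\tag{2.9}$$

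and all the assertions follow. □

To attain the infimum over multipliers, we impose the following.

**Condition S** (statewise Slater condition). For each $x\in S$ there is a policy $\pi$ such that $(x,\pi)$ is strictly feasible.

Both the policy and the margin may depend on $x$.

**Lemma 2.5.** *Under Condition S, there is $\eta>0$ with $w(r_\lambda)\ge\eta|\lambda|-\|r\|$ for all $\lambda\ge0$.*

**Proof.** Let $|\lambda|=1$ and $g=r_\lambda-r$. Take $x$ from Lemma 2.1(c) for this $g$, and take $\pi$ strictly feasible at $x$. As in (2.1),
$$w(g)\ge\sum_l\lambda_l(\alpha_l-I_l(x,\pi))>0.$$
By continuity, $w(r_\lambda-r)$ has a positive minimum $\eta$ over $\{\lambda\ge0:|\lambda|=1\}$. Lemma 2.1(a) now gives the bound. □

This brings us to the main result.

**Theorem 2.2.** *Assume (i)–(iv) and Condition S. There are a state $x_*$, a multiplier $\lambda_*\ge0$ and a Markov policy $\pi_*$ such that*

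$$L((x_*,\pi),\lambda_*)\le L((x_*,\pi_*),\lambda_*)=L_*\le L((\nu,\pi_*),\lambda)\tag{2.10}$$

*for all $\pi\in\Pi$, $\nu\in P(S)$ and $\lambda\ge0$. The policy $\pi_*$ satisfies (2.8) almost surely from every initial distribution.*

**Proof.** The function $\lambda\mapsto w(r_\lambda)$ is continuous, and by Lemma 2.5 it attains its infimum $L_*$ at some $\lambda_*$. Put $x_*=x_{\lambda_*}$ and take $\pi_*$ from Theorem 2.1. Then (2.10) is the combination of (2.1) and (2.9). □

The right-hand inequality of (1.1) concerns one specially chosen distribution, while that of (2.10) concerns all of them. We can also say exactly when the choice in (1.1) is unnecessary.

**Theorem 2.3.** *Assume (i)–(iv) and that some pair is strictly feasible. Let $\lambda^*$ be as in Theorem 1.1. The following are equivalent.*

(a) *For each $x\in S$, some pair $(x,\pi)$ solves Problem (A).*

(b) *For all $\lambda\ge0$ and $\varepsilon>0$, there is $h\in C(S)$ with $T_{r_\lambda}h\ge h+L^*-\varepsilon$.*

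(c) *$L_*=L^*$.*

(d) *There is one Markov policy $\pi_*$ such that, for all $\nu,\nu'\in P(S)$, $\pi\in\Pi$ and $\lambda\ge0$,*
$$L((\nu',\pi),\lambda^*)\le L((\nu,\pi_*),\lambda^*)=L^*\le L((\nu,\pi_*),\lambda).$$

**Proof.** By (2.7), $L_*\le L^*$ always holds, and (a) implies (c). By Lemma 2.1(b), statement (b) says that $w(r_\lambda)\ge L^*$ for all $\lambda$, which is (c). Given (c), inequalities (1.1) and (2.9) yield (d). Finally, the right-hand inequality of (d) forces $(\nu,\pi_*)$ to be feasible, and at $\lambda=0$ it gives $J(\nu,\pi_*)\ge L^*$. This proves (a). □

The next criterion uses equicontinuity, as is customary in the study of limit values (cf. [15]).

**Corollary 2.1.** *In the setting of Theorem 2.3, suppose that $\{V_n^{r_\lambda}/n\}_{n\ge1}$ is equicontinuous for each $\lambda\ge0$. Suppose also that, from each state, each nonempty open set is reached with positive probability under some policy. Then (a)–(d) hold.*

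**Proof.** Fix $\lambda$, write $V_n=V_n^{r_\lambda}$, and let $u$ be the uniform limit of a subsequence of $V_n/n$. Both $V_n$ and $\max_aQV_n$ lie within $\|r_\lambda\|$ of $V_{n+1}$. Hence $u=\max_aQu$.

Start at a minimum point of $u$. Under any policy, $Eu(X_t)\le\min u$, so $u(X_t)=\min u$ almost surely. The open set $\{u>\min u\}$ is therefore unreachable, and so it is empty. Thus $u\equiv w(r_\lambda)$. By (1.1),
$$L^*\le L((\nu^*,\Phi^*),\lambda)\le\int u\,d\nu^*=w(r_\lambda),$$
which gives (c). □

For instance, let $S=\mathbb R/\mathbb Z$, let $A(x)=A$ be a finite subset of $S$, and let $X_{t+1}=X_t+\Delta_t+\xi_t$ with i.i.d. finitely supported noise. Suppose that $a+\xi$ is irrational for some action $a$ and some possible noise value $\xi$. Translation invariance gives equicontinuity, and repeating $a$ reaches every open set. So Corollary 2.1 applies to all continuous $r,c_l$ that admit a strictly feasible pair. Doeblin's hypothesis fails here: under a constant action, the $n$-step law lives on a translate of a finite set, and any finite measure vanishes on all but countably many such translates.

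Three examples, each with $k=1$ and each satisfying Condition S, mark the limits of Theorem 2.2. The first two are of familiar types (cf. [6] and [16,19]).

**Example 2.1** (the worst state cannot be replaced by an arbitrary one). Let $S=\{0,1,2\}$, $A(x)=[0,\frac12]$, $r=\mathbf 1_{\{x=1\}}$, $c_1=0$ and $\alpha_1=1$. States 1 and 2 are absorbing. From 0, action $a$ leads to $0,1,2$ with probabilities $1-a,\ a-a^2,\ a^2$.

A constant action $a>0$ earns $1-a$, so $J(0)=1$. Every policy that can reach state 1 from 0 can also reach state 2, so this value is not attained. Hence $L((0,\cdot),\cdot)$ has no saddle point.

**Example 2.2** (Markov cannot be replaced by stationary). Let $S=A(x)=\{0,1\}$, $X_{t+1}=\Delta_t$, $r=xa$, $c_1=\max(x,a)$ and $\alpha_1=\frac12$. Then $c_1-r=\mathbf 1_{\{a\ne x\}}$. Choosing a state by a fair coin and staying there shows that $L_*=L^*=\frac12$.

Start a randomized stationary policy at 0. If it never leaves 0, then $J=0$. If it leaves 0 but never leaves 1, then $I_1=1$. Otherwise it switches with positive frequency, and $J<I_1$. In no case does it solve Problem (B).

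**Example 2.3** ((iv) cannot be dropped). Let $S=\{0\}\cup\{1/n:n\ge1\}$, with every state absorbing. Let $A(0)=\{0,1\}$ and $A(x)=\{0\}$ otherwise, and take $r=x+a$, $c_1=0$, $\alpha_1=1$. Assumptions (i)–(iii) hold.

Here $J(\nu)>0$ for every $\nu$, while $\inf_\nu J(\nu)=0$. The left-hand inequality of (2.10) would make the saddle value positive, and the right-hand one would make it at most 0.

## 3 Characterization Of $L_*$ By Stationary Policies

In [10, Theorem 3.1], Doeblin's hypothesis and irreducibility give bounded functions that certify the optimality of a stationary policy at every state. Example 2.2 rules out an exact statement of this kind in our setting. We prove an approximate one, still with bounded functions and at every state, under the following condition.

**Condition D.** At least one of the following holds.

D1. $k=1$.

D2. There is $\gamma\in P(S)$ with $Q(\cdot|x,a)\ll\gamma$ for all $(x,a)\in K$.

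Neither alternative imposes recurrence, and D1 places no restriction on $Q$. Alternative D2 holds if $S$ is countable. It also holds if $Q$ is setwise continuous (Condition C1 of [10]): take a mixture of the laws $Q(\cdot|x,a)$ over a countable dense subset of $K$.

We return to the objects of Lemmas 2.2 and 2.3, built for a real $\rho\le L_*$ and $\varepsilon\in(0,1]$. The backward recursion is now replaced by a fixed point. The weak* argument used for D2 is familiar from stochastic games [13].

**Lemma 3.1.** *Assume Condition D and let $0<\beta<1$. There are a bounded Borel $D:S\to\mathbb R^{k+1}$ and a Borel $\vartheta:S\to\Theta$ such that*

$$D(x)=H_{\vartheta(x)}(\beta D)(x)\quad\text{for all }x\in S,\tag{3.1}$$

*and either $\vartheta(x)=\sigma(D(x))$ for all $x$, or $\vartheta(x)=Q(\sigma\circ D)(x,f_1(x))$ for all $x$.*

**Proof.** *Case D1.* Here $\sigma(z)=\tilde\sigma(z_1-z_0)$ for a continuous map $\tilde\sigma:\mathbb R\to\Theta$. For $y\in\mathbb R^m$ let
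$$\zeta(y)=\min\Big\{s\in\mathbb R:\ s\ge\sum_jp_j(\tilde\sigma(s))y_j\Big\}.$$
The set is closed, contains $\max_jy_j$, and is bounded below by $\min_jy_j$. So the minimum exists, and by continuity equality holds there. The function $\zeta$ is nondecreasing in each coordinate. It is also lower semicontinuous, and hence Borel, because the defining inequality passes to limits.

Put $d_0\equiv-2M/(1-\beta)$ and
$$d_{n+1}(x)=\zeta\Big(\big((g_1-g_0+\beta Qd_n)(x,f_j(x))\big)_{j\le m}\Big).$$
By induction, $\|d_n\|\le2M/(1-\beta)$ and $d_n\le d_{n+1}$. By bounded convergence and continuity of $p_j\circ\tilde\sigma$, the limit $d$ satisfies
$$d(x)=\sum_jp_j(\tilde\sigma(d(x)))\,(g_1-g_0+\beta Qd)(x,f_j(x)).$$

Set $\vartheta=\tilde\sigma\circ d$. With $\vartheta$ fixed, (3.1) has a unique bounded Borel solution $D$, by the contraction principle. The functions $D_1-D_0$ and $d$ solve the same scalar contraction equation, so they coincide. Thus $\vartheta=\sigma\circ D$.

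*Case D2.* Let $\mathcal C$ be the set of $(D,u)\in L^\infty(\gamma)^{2(k+1)}$ such that, almost everywhere, $|D_l|\le M/(1-\beta)$ for all $l$ and $u\in\Theta$. This set is convex, and it is compact and metrizable in the weak* topology. Map $(D,u)$ to $(D',\sigma\circ D')\in\mathcal C$, where
$$\vartheta(x)=Qu(x,f_1(x)),\qquad D'(x)=H_{\vartheta(x)}(\beta D)(x).$$

By D2, these Borel functions are defined at every $x$ and do not depend on the versions of $D$ and $u$. Since each $Q(\cdot|x,a)$ has a density in $L^1(\gamma)$, weak* convergence of the arguments implies bounded pointwise convergence of the images. The map is therefore weak* continuous.

The Schauder–Tychonoff theorem [1] gives a fixed point. Taking its everywhere-defined image as its version gives the required identities at every $x$. □

**Lemma 3.2.** *Under Condition D, there are $\Phi\in\Pi_{RS}$ and $D_0,\dots,D_k\in B(S)$ with*
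$$\int(g_l+QD_l)(x,a)\,\Phi(da|x)\le D_l(x)+5\varepsilon\quad\text{for all }x\in S,\ 0\le l\le k.$$

**Proof.** Put $C_1=2C+R\log(k+1)$. Choose $\beta\in(0,1)$ so that $\tau=(1-\beta)/\beta$ satisfies $\tau(C_1+2C)\le\varepsilon$. Take $D$ and $\vartheta$ from Lemma 3.1. Put $\Phi(\cdot|x)=\Phi_{\vartheta(x)}(\cdot|x)$ and $\bar{\mathbf g}(x)=\int\mathbf g(x,a)\Phi(da|x)$. From (3.1),

$$H_{\vartheta(x)}D(x)-D(x)=\tau\big(D(x)-\bar{\mathbf g}(x)\big).\tag{3.2}$$

For $z=D(x)$ we have
$$\sigma(z)\cdot z=F(z)+R\sum_l\sigma_l(z)\log\sigma_l(z)\ge F(z)-R\log(k+1).$$
Hence $\sigma(z)\cdot(z-\bar{\mathbf g}(x))\ge\Psi(x,z)-C_1$. Lemma 2.3 and (3.2) now give
$$(1+\tau)\Psi(x,D(x))\le b(D)+4\varepsilon+\tau C_1.$$
Taking the supremum over $x$ yields $\tau b(D)\le4\varepsilon+\tau C_1$. By (2.4), each coordinate of (3.2) is then at most $\tau(b(D)+2C)\le5\varepsilon$. □

**Theorem 3.1.** *Assume (i)–(iv) and Conditions S and D. For every $\varepsilon>0$, there are $\Phi\in\Pi_{RS}$ and $v_0,\dots,v_k\in B(S)$ such that, for all $x\in S$ and $1\le l\le k$,*

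$$v_0(x)+L_*-\varepsilon\le\int(r+Qv_0)(x,a)\,\Phi(da|x),\tag{3.3}$$

$$v_l(x)\le\int(\alpha_l-c_l+Qv_l)(x,a)\,\Phi(da|x).\tag{3.4}$$

**Proof.** Let $\eta$ be as in Lemma 2.5. Choose $\delta\in(0,1]$ so small that $s=5\delta/\eta\le1$ and $2s\|r\|+5\delta\le\varepsilon$.

Replacing every $\alpha_l$ by $\alpha_l-5\delta$ changes $w(r_\lambda)$ into
$$w(r_\lambda)-5\delta|\lambda|\ \ge\ (1-s)L_*+s(\eta|\lambda|-\|r\|)-5\delta|\lambda|\ \ge\ L_*-2s\|r\|.$$
So Lemma 3.2 applies to the tightened constraints, with $\rho=L_*-2s\|r\|$ and with $\delta$ in place of $\varepsilon$. The functions $v_l=-D_l$ satisfy (3.3) and (3.4). □

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the policy $\Phi$ meets the constraints and has average reward at least $L_*-\varepsilon$ from every initial distribution, both in expectation and almost surely. Consequently,*
$$\sup_{\Phi\in\Pi_{RS}}\ \inf_{\nu,\ \lambda\ge0}L((\nu,\Phi),\lambda)=\min_{\nu,\ \lambda\ge0}\ \max_{\pi\in\Pi}L((\nu,\pi),\lambda)=L_*,$$
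*where the inner maximum is read as a supremum when it is not attained. If $L_*=L^*$, then $\Phi$ is constrained $\varepsilon$-optimal for every initial distribution simultaneously.*

**Proof.** The variables $r(X_t,\Delta_t)+v_0(X_{t+1})-v_0(X_t)$ are uniformly bounded. By (3.3), their conditional means given the history up to $X_t$ are at least $L_*-\varepsilon$. On summing, the terms in $v_0$ telescope. Taking expectations gives $J(\nu,\Phi)\ge L_*-\varepsilon$, and the martingale strong law gives the almost sure bound.

The costs are treated in the same way, using (3.4). The remaining assertions follow from Theorem 2.2 and $J(\nu)\le L^*$. □

We do not know whether Theorem 3.1 holds for $k\ge2$ without D2. The results of Section 2 do not use Condition D and hold for every $k$.
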